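# On the confidence of linear estimators in learning theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy confidence function of estimators that are linear in the outputs, on the classes $W^r$, $0<r<1/2$, generated by a Mercer kernel. For $m$ observations the optimal probability of an error $\eta$ is $\exp(-cm\eta^2)$. A linear estimator that knows the marginal measure attains it, and so does a nonlinear estimator that does not know the measure. We prove that no estimator which is both linear and independent of the measure attains it: for the worst kernel the exact exponent is $m\eta^{1/r}$. Under eigenvalue decay $n^{-a}$ there is a second transition, at $2r+1/a=1$. Beyond it, such estimators can provide the optimal rate with any fixed confidence, but not with confidence tending to one, even for noiseless data.

## 1. Introduction. Setting. Known results

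Temlyakov [T, Section 5] compares two estimators on classes defined by an integral operator. The first uses the marginal measure and has optimal confidence. The second, the regularized least squares estimator of Smale and Zhou [SZ], is universal with respect to the measure and comes with a much weaker confidence bound. He asks whether this loss is the price of universality.

The second estimator has another property: it is linear in the outputs. The accuracy confidence function of linear estimators is defined in [T], but is not studied there. We ask how it behaves. It turns out that universality costs nothing, linearity costs nothing, and the two together have a price.

Let $X\subset\mathbb R^d$ be compact. Let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\nu$ and regression function $f_\rho$. The data $\mathbf z=((x_i,y_i))_{i=1}^m$ are drawn from $\rho^m$. We write $\|\cdot\|_\nu$ for the norm in $L_2(\nu)$.

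A *kernel* is a continuous, symmetric, nonnegative definite function $K$ on $X\times X$ with $K(x,x)\le1$. Its reproducing kernel Hilbert space is $H_K$, and $K_x:=K(\cdot,x)$. Let $L_{K,\nu}$ be the integral operator with kernel $K$ in $L_2(\nu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\phi_j$. Put
$$W^r(K,\nu):=\{L_{K,\nu}^r\varphi:\ \|\varphi\|_\nu\le1\}.$$
For $a\ge1$ let $\mathcal M^{r,a}(K)$ be the set of all $\rho$ such that $f_\rho\in W^r(K,\nu)$ and
$$\sum_{j\ge n}\lambda_j\le n^{1-a},\qquad n=1,2,\dots. \tag{1.1}$$
For $a=1$ condition (1.1) always holds, and this is the setting of [SZ] and [T]. For $a>1$ it amounts, up to constants, to $\lambda_j\le j^{-a}$. We denote
$$s:=ar,\qquad \eta_m:=m^{-s/(1+2s)}.$$
Thus $\eta_m$ is the usual minimax rate.

An estimator is *linear* if
$$f_{\mathbf z}(x)=\sum_{i=1}^m w_i(x_1,\dots,x_m,x)\,y_i \tag{1.2}$$
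with arbitrary measurable $w_i$. Regularized least squares, spectral methods, gradient descent for the square loss and local averaging have this form, provided their parameters are not tuned on the outputs. We study
$$\mathbf{AC}^{\rm lin}_m(K,\eta):=\inf_{\text{linear}}\ \sup_{\rho\in\mathcal M^{r,a}(K)}\rho^m\{\|f_{\mathbf z}-f_\rho\|_\nu\ge\eta\},\qquad \mathbf{AC}^{\rm lin}_m(\eta):=\sup_{X,K}\mathbf{AC}^{\rm lin}_m(K,\eta).$$
The estimator may depend on $K,r,a,\eta$, but not on $\nu$.

For $r<1/2$ define
$$p:=\min\{1/r,\ 2+1/s\}>2.$$
Our main result, Theorem 3.2, is
$$-\ln\mathbf{AC}^{\rm lin}_m(\eta)\asymp m\eta^{p}. \tag{1.3}$$
If $s<1/2$, in particular if $a=1$, this holds for $C\eta_m\le\eta\le m^{-\delta}$ with any fixed $\delta>0$. For every $a$ it holds at $\eta=R\eta_m$ with any sufficiently large fixed $R$.

The benchmark for arbitrary estimators is $m\eta^2$. No larger order is possible, as the standard comparison of two measures shows: take $K\equiv1$ and $y=\pm1$ with means $\pm\eta$. At $\eta=R\eta_m$ our results give the following orders of the best exponent.

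| Range | Linear, $\nu$ unknown | Linear with $\nu$ known, or arbitrary with $\nu$ unknown |
|---|---|---|
| $1/2\le r\le1$ | $m^{1/(1+2s)}$ | $m^{1/(1+2s)}$ |
| $r<1/2$, $2r+1/a>1$ | $m^{1-a/(1+2s)}$ | $m^{1/(1+2s)}$ |
| $2r+1/a\le1$ | $1$ | $m^{1/(1+2s)}$ |

Positive constants $C,c$ may depend on $r,a$ and, in the lower bounds, on $\delta$ or $R$. We now collect the known facts that we use. Let $\Sigma:=\int K_x\otimes K_x\,d\nu$. This operator in $H_K$ has the same nonzero eigenvalues as $L_{K,\nu}$. For $\lambda>0$ set
$$A(\lambda):=\min_{g\in H_K}\big(\|g-f_\rho\|_\nu^2+\lambda\|g\|_K^2\big),\qquad \Gamma(\lambda):=\sum_j\ln(1+\lambda_j/\lambda),$$
and let $f_\lambda$ be the minimizer. Note that $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le\Gamma(\lambda)$.

**Lemma 1.1.** *Let $\rho\in\mathcal M^{r,a}(K)$, $0<r\le1$, $0<\lambda\le1$. Then*
$$\lambda_j\le(2/j)^a,\quad \Gamma(\lambda)\le C\lambda^{-1/a},\quad \|f_\lambda-f_\rho\|_\nu\le\lambda^r,\quad \|f_\lambda\|_K\le\max(1,\lambda^{r-1/2}).$$
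*If $r\le1/2$, then $A(\lambda)\le\lambda^{2r}$.*

*Proof.* The first bound is (1.1) with $n=\lceil j/2\rceil$. With $n=\lceil\lambda^{-1/a}\rceil$ it gives $\Gamma(\lambda)\le\sum_{j\le n}\ln(1+(2n/j)^a)+n\le Cn$. Write $f_\rho=\sum c_j\phi_j$, where $\sum c_j^2\lambda_j^{-2r}\le1$. The other bounds follow from
$$f_\lambda=\sum\frac{\lambda_jc_j}{\lambda_j+\lambda}\phi_j,\qquad A(\lambda)=\sum\frac{\lambda c_j^2}{\lambda_j+\lambda}.\qquad\square$$

**Lemma 1.2.** *Let $Y_1,\dots,Y_l\in[0,B]$ be adapted to a filtration, and let $\mu_k$ be the conditional mean of $Y_k$ given the past. Each of the inequalities*
$$\sum Y_k\le2\sum\mu_k+Bt,\qquad \sum\mu_k\le2\sum Y_k+2Bt$$
*holds with probability at least $1-e^{-t}$.*

This follows from the exponential Markov inequality, since $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$.

**Lemma 1.3** (the PAC-Bayesian inequality; see [C], [Z2]). *Let $\Pi$ be a probability measure and $F(g,z)$ a bounded measurable function. With probability at least $1-e^{-t}$, for all probability measures $\Pi'$,*
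$$\int\sum_{i=1}^mF(g,z_i)\,d\Pi'(g)\le m\int\ln\mathbf E e^{F(g,z)}\,d\Pi'(g)+\mathrm{KL}(\Pi'\|\Pi)+t.$$

Finally, for nonnegative trace class operators $S,S_0$ we have
$$\ln\det(I+S)\le\ln\det(I+S_0+S)\le\ln\det(I+S_0)+\operatorname{tr}\big((I+S_0)^{-1}S\big). \tag{1.4}$$

Section 2 contains the lower bound and Section 3 the matching upper bound. In Section 4 we drop one of the two requirements at a time. Earlier work is discussed in Section 5.

## 2. A lower bound for linear estimators

We call $K$ *$(m,\kappa)$-rich* if every nonnegative definite $m\times m$ matrix with diagonal entries at most $\kappa$ has the form $[K(u_i,u_j)]$ with $u_i\in X$. The kernel $\langle x,u\rangle$ on the unit ball of $\mathbb R^m$ is $(m,1)$-rich.

We consider two ranges of accuracy, with fixed $\delta>0$ and $R\ge1$:

- **(A)** $s<1/2$ and $\eta_m\le\eta\le m^{-\delta}$;
- **(B)** $\eta_m\le\eta\le R\eta_m$.

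**Theorem 2.1.** *Let $0<r<1/2$, $a\ge1$, and assume (A) or (B). Let $m\ge m_0$, where $m_0$ depends on $r,a$ and on $\delta$ or $R$. Let $K$ be $(m,\kappa)$-rich with $1/\ln(m+2)\le\kappa\le1$, and put*
$$n_*:=\min\{\kappa\eta^{2-1/r},\ \eta^{-1/s}\}.$$
*Then every linear estimator has at least one of the following properties.*

*(i) For some $\rho\in\mathcal M^{r,a}(K)$ we have $\rho^m\{\|f_{\mathbf z}-f_\rho\|_\nu\ge\eta\}\ge1/4$.*

*(ii) For every $\eta'\in(0,1]$ there is $\rho\in\mathcal M^{r,a}(K)$ with*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|_\nu\ge\eta'\}\ge\tfrac14\exp(-Cm\eta'^2/n_*).$$

*In both cases $\rho$ can be chosen noiseless, that is, $y=f_\rho(x)$.*

The test functions will be linear functions with one tall peak removed. A rank argument shows that an accurate linear estimator must restore the peak. We then place an atom of the marginal measure under the peak.

*Proof.* **Step 1. Parameters.** In case (B) we take $\delta:=s/(2+4s)$. Then $\eta\le m^{-\delta}$ for large $m$ in both cases. Fix an integer $k\ge4/(\delta(p-2))$. Let $n$ be the largest power of $4$ not exceeding $c_0n_*$, where $c_0\in(0,1)$ is chosen in Step 3. Put
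$$\alpha:=64k^2\eta^2,\qquad b:=\sqrt n/k,\qquad n_j:=4^jn.$$
Let $J\ge3$ be the least integer with $n_J\ge4m\alpha$, and put $L:=n_J$.

We have $m^{\delta(p-2)}/\ln(m+2)\le n_*\le\eta^{-1/s}\le m\eta^2$. Therefore, for large $m$,
$$\alpha\le1,\qquad n\ge8k^2,\qquad n^{k/2}\ge m,\qquad 64n\le L\le64m\alpha<m. \tag{2.1}$$

For each $j<J$ there are $L$ unit vectors $v^j_u\in\mathbb R^{n_j}$ with
$$0\le\langle v^j_x,v^j_u\rangle\le k/\sqrt{n_j},\qquad x\ne u. \tag{2.2}$$
We take them from DeVore's construction [D]. The number $q=\sqrt{n_j}$ is a power of $2$. There are $q^{k+1}\ge L$ polynomials of degree at most $k$ over $\mathbb F_q$, and two of their graphs share at most $k$ points. The normalized indicator vectors of the graphs satisfy (2.2). For $j=J$ we take an orthonormal basis of $\mathbb R^L$. Write $G_j(x,u):=\langle v_x^j,v_u^j\rangle$.

**Step 2. The marginal measures.** Fix $\gamma>0$ with $2r(1+\gamma)<1$, and set
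$$\kappa_j:=c_1\min\{\kappa4^{-\gamma j},\ n_j^{1-a}/\alpha\},\qquad 0\le j\le J.$$
For a small $c_1=c_1(r,a)$ we have $\sum\kappa_j\le\kappa$ and, if $a>1$,
$$\alpha\sum_{i\ge j}\kappa_i\le n_{j+1}^{1-a}. \tag{2.3}$$

By richness there are a set $T\subset X$ of $L$ points and a point $o$ such that $K=\sum_j\kappa_jG_j$ on $T\times T$ and $K(o,o)=0$. These points are distinct because $G_J=I$. On $T\cup\{o\}$ the kernel has the feature map
$$\Phi(x)=(\sqrt{\kappa_j}\,v_x^j)_{j=0}^J,\qquad \Phi(o)=0.$$
For $u\in T$ and $0\le\varepsilon\le1/2$ define
$$\nu_0:=(1-\alpha)\delta_o+\frac\alpha L\sum_{x\in T}\delta_x,\qquad \nu_{u,\varepsilon}:=(1-\varepsilon)\nu_0+\varepsilon\delta_u.$$

We check that $\sum_{i\ge N}\lambda_i\le N^{1-a}$ for $\nu=\nu_{u,\varepsilon}$. Only the case $a>1$, $N\ge2$ needs an argument. Let $j\ge0$ be the least integer with $N\le n_{j+1}$. Let $V$ be spanned by $\Phi(u)$ and the coordinate blocks with indices less than $j$. Then $\dim V\le1+(n_j-n)/3\le N-1$. By the variational principle for eigenvalues and (2.3),
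$$\sum_{i\ge N}\lambda_i\le\int\operatorname{dist}(\Phi(x),V)^2d\nu\le\alpha\sum_{i\ge j}\kappa_i\le N^{1-a}.$$

**Step 3. The regression functions.** For $u\in T$ put $f_u(o):=0$ and
$$f_u(x):=b\,(G_0(x,u)-G_J(x,u)),\qquad x\in T.$$
Thus $f_u(u)=0$ and $f_u(x)=bG_0(x,u)$ for $x\ne u$. By (2.2), $|f_u|\le1$. We claim that $f_u\in W^r(K,\nu)$ for $\nu=\nu_{u,\varepsilon}$ and every $\varepsilon\in[0,1/2]$.

Write $f_u=\sum_{j<J}f_{u,j}$, where $f_{u,j}:=b(G_j-G_{j+1})(\cdot,u)$. Each $f_{u,j}$ vanishes at $u$ and at $o$, and $|f_{u,j}|\le2^{-j}$. Hence $\|f_{u,j}\|_\nu^2\le\alpha4^{-j}$. The form of $\Phi$ shows that $f_{u,j}$ has an extension to $X$ with
$$\|f_{u,j}\|_K^2\le b^2(\kappa_j^{-1}+\kappa_{j+1}^{-1})\le Cn/\kappa_j.$$

For $f\in H_K$, Hölder's inequality in the basis $\{\phi_i\}$ gives $\|L_{K,\nu}^{-r}f\|_\nu\le\|f\|_\nu^{1-2r}\|f\|_K^{2r}$. Therefore
$$\|L_{K,\nu}^{-r}f_{u,j}\|_\nu^2\le C\alpha^{1-2r}(n/\kappa)^{2r}4^{-j(1-2r-2r\gamma)}+C\alpha n\,n_j^{2s-1}.$$
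We take square roots and sum over $j$. Since $n\le c_0\kappa\eta^{2-1/r}$, we obtain
$$\|L_{K,\nu}^{-r}f_u\|_\nu\le Cc_0^r+C\eta\sqrt n\sum_{j<J}n_j^{s-1/2}.$$

If $s<1/2$, the last term is at most $C\eta n^s\le Cc_0^s$. If $s\ge1/2$, we are in case (B), so $L\le C\eta^{-1/s}$. The last term is then at most $C\eta n^{1/4}L^{s-1/4}\le Cc_0^{1/4}$. The constants $C$ do not depend on $c_0$, so a small $c_0$ proves the claim.

**Step 4. The rank argument.** Fix an estimator (1.2) and a design $\mathbf x\in(T\cup\{o\})^m$. For $x,u\in T$ put
$$P(x,u):=\sum_{i:\,x_i\in T}w_i(\mathbf x,x)G_0(x_i,u),\qquad D:=G_0-P.$$
The rows of $D$ are combinations of the rows of $G_0$, so $\operatorname{rank}D\le n$. Let $\hat f_u$ be the estimate obtained from the outputs $y_i=f_u(x_i)$. If $u$ does not occur in $\mathbf x$, then $\hat f_u=bP(\cdot,u)$ on $T$.

Let $T_0$ be the set of points of $T$ that occur in $\mathbf x$. Define
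$$T_1:=\{u\in T\setminus T_0:\|\hat f_u-f_u\|_{\nu_0}\ge\eta\},\qquad T_2:=\{u\in T\setminus T_0:|P(u,u)|\ge1/2\},$$
and let $T_3:=T\setminus(T_0\cup T_1\cup T_2)$. For $u\in T_3$,
$$\frac12<D(u,u)<\frac32,\qquad \sum_{x\ne u}D(x,u)^2\le\frac{L\eta^2}{\alpha b^2}=\frac L{64n}.$$

A square matrix $M$ satisfies $(\operatorname{tr}M)^2\le\operatorname{rank}M\cdot\sum M_{ij}^2$. For the restriction of $D$ to $T_3\times T_3$ this gives
$$\frac{|T_3|^2}4\le n|T_3|\Big(\frac94+\frac L{64n}\Big).$$
By (2.1), $|T_3|\le9n+L/16<L/4$.

Now let $\mathbf x$ have distribution $\nu_0^m$. Since $\mathbf E|T_0|\le m\alpha\le L/4$, we get $\mathbf E|T_1|+\mathbf E|T_2|\ge L/2$. Hence for some $u\in T$ one of the events $\{u\in T_1\}$, $\{u\in T_2\}$ has probability at least $1/4$. In the first case (i) holds with $\nu=\nu_0$ and $y=f_u(x)$.

In the second case take $\varepsilon:=4k^2\eta'^2/n\le1/2$, $\nu=\nu_{u,\varepsilon}$ and $y=f_u(x)$. If $u\in T_2$, then, since $f_u(u)=0$,
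$$\|\hat f_u-f_u\|_\nu\ge\sqrt\varepsilon\,b/2=\eta'.$$
Finally, $\nu^m\ge(1-\varepsilon)^m\nu_0^m\ge e^{-2\varepsilon m}\nu_0^m$. This gives (ii). $\square$

One kernel on $[0,1]$ serves for all $m,r,a$. The set $\{v\in\ell_2:\sum v_j^2\ln(j+2)\le1\}$ is compact and convex. By the Hahn–Mazurkiewicz theorem it is the image of $[0,1]$ under a continuous map $\Psi$. The kernel $K_*(x,u):=\langle\Psi(x),\Psi(u)\rangle$ is $(m,1/\ln(m+2))$-rich for every $m$.

**Corollary 2.2.** *If $2r+1/a<1$, then for every $R\ge1$*
$$\liminf_{m\to\infty}\mathbf{AC}^{\rm lin}_m(K_*,R\eta_m)>0.$$

*Proof.* Take $\eta'=\eta=R\eta_m$. For large $m$ we have $n_*=\eta^{-1/s}$, so $m\eta^2/n_*=R^{2+1/s}$. $\square$

## 3. A universal linear estimator

Fix $\lambda>0$, $t\ge1$ and $m\ge2$. Put $l:=\lfloor m/2\rfloor$ and $\tau:=1/(2t)$. We use the first $l$ inputs to change the kernel, and the next $l$ observations to fit the function.

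**First stage.** Let $B_0:=l\lambda I$ in $H_K$, and write $h_k(x):=\langle B_k^{-1}K_x,K_x\rangle$. An index $k\le l$ is *active* if $h_{k-1}(x_k)>\tau$. Put $\omega_k:=\tau/h_{k-1}(x_k)$ for active $k$ and $\omega_k:=0$ otherwise, and let
$$B_k:=B_{k-1}+\omega_kK_{x_k}\otimes K_{x_k}.$$
Define
$$U:=\{x:h_l(x)\le\tau\},\qquad \psi(x):=\mathbf 1_U(x)B_l^{-1/2}K_x.$$
Then $\|\psi(x)\|_K^2\le\tau$ for all $x$.

**Second stage.** With $\psi_k:=\psi(x_{l+k})$ put
$$S_k:=I+\sum_{i\le k}\psi_i\otimes\psi_i,\qquad \theta_k:=S_k^{-1}\sum_{i\le k}y_{l+i}\psi_i,\qquad f_{\mathbf z}(x):=\frac1l\sum_{k=0}^{l-1}\langle\theta_k,\psi(x)\rangle. \tag{3.1}$$
This estimator is linear and does not depend on $\nu$.

**Theorem 3.1.** *For every kernel and every $\rho$, with probability at least $1-7e^{-t}$, the estimator (3.1) satisfies*
$$\|f_{\mathbf z}-f_\rho\|_\nu^2\le C\Delta,\qquad \Delta:=A(\lambda)+\frac{t(\Gamma(\lambda)+1)}l.$$
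*If $l\lambda\ge2t$, the same holds with $\Delta:=A(\lambda)+(\Gamma(\lambda)+t)/l$. The constant $C$ is absolute.*

*Proof.* We write $A=A(\lambda)$, $\Gamma=\Gamma(\lambda)$ and $Q_k:=\langle B_kf_\lambda,f_\lambda\rangle$. We first prove that, with probability at least $1-3e^{-t}$,
$$\nu(X\setminus U)\le C\Delta,\qquad Q_l\le Cl\Delta. \tag{3.2}$$
If $l\lambda\ge2t$, then $h_0\le\tau$. In that case no index is active, $U=X$ and $Q_l=Q_0\le lA$. It remains to prove (3.2) with the first definition of $\Delta$.

**The number of active indices.** Let $\beta(x):=l^{-1}\langle(\Sigma+\lambda)^{-1}K_x,K_x\rangle$, so that $l\,\mathbf E\beta\le\Gamma$. By Lemma 1.2, outside an event of probability $e^{-t}$,
$$\sum_{k\le l}\min(\beta(x_k),\tau)\le2\Gamma+1.$$
Split the active indices into the set $I_1$, where $\beta(x_k)>\tau$, and the remaining set $I_2$. Add to $B_0$, in their order, only the updates with $k\in I_2$. The operator obtained before step $k$ is at most $B_{k-1}$, so each update multiplies the determinant by at least $1+\tau$. By (1.4) with $S_0=\Sigma/\lambda$,
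$$\frac\tau2|I_2|\le|I_2|\ln(1+\tau)\le\Gamma+\sum_{k\in I_2}\beta(x_k).$$
Adding $\tau|I_1|$, we see that the number of active indices is at most
$$M:=4t(3\Gamma+1).$$

The functions $h_k$ decrease in $k$. Lemma 1.2 therefore gives, outside a second event of probability $e^{-t}$,
$$l\,\nu(X\setminus U)\le\sum_{k\le l}\nu\{h_{k-1}>\tau\}\le2M+2t.$$

**The growth of $Q_k$.** We have $Q_k-Q_{k-1}=\omega_kf_\lambda(x_k)^2$. This is at most $\tau Q_{k-1}$, because $f_\lambda(x)^2\le Q_{k-1}h_{k-1}(x)$. It is also at most $2+2(f_\lambda-f_\rho)^2(x_k)$, and it vanishes for inactive $k$. Put
$$Q:=10lA+4M,\qquad Y_k:=\min\{\tau Q,\ 2(f_\lambda-f_\rho)^2(x_k)\}.$$
By Lemma 1.2, $\sum Y_k\le4lA+Q/2$ outside a third event of probability $e^{-t}$. If $Q_{k-1}\le Q$, then
$$Q_k\le Q_0+2M+\sum_{i\le k}Y_i\le5lA+2M+Q/2=Q.$$
By induction $Q_l\le Q$, which proves (3.2).

**The second stage.** We condition on first-stage inputs that satisfy (3.2). Put
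$$\theta:=B_l^{1/2}f_\lambda,\qquad g:=\langle\theta,\psi(\cdot)\rangle=\mathbf 1_Uf_\lambda.$$
Then
$$\|\theta\|_K^2\le Cl\Delta,\qquad \|g-f_\rho\|_\nu^2\le A+\nu(X\setminus U)\le C\Delta,\qquad \Gamma+t\le l\Delta.$$
Denote
$$V_k:=\langle S_k(\theta_k-\theta),\theta_k-\theta\rangle,\qquad d_k:=\langle\theta_{k-1}-\theta,\psi_k\rangle,\qquad q_k:=\langle S_{k-1}^{-1}\psi_k,\psi_k\rangle\le\tfrac12,$$
$$\xi_k:=y_{l+k}-f_\rho(x_{l+k}),\qquad e_k:=(f_\rho-g)(x_{l+k}).$$
We have $S_k(\theta_k-\theta)=S_{k-1}(\theta_{k-1}-\theta)+(\xi_k+e_k)\psi_k$. The Sherman–Morrison formula gives
$$V_k-V_{k-1}=\frac{2(\xi_k+e_k)d_k+q_k(\xi_k+e_k)^2-d_k^2}{1+q_k}\le\frac{2\xi_kd_k}{1+q_k}-\frac{d_k^2}3+3e_k^2+8q_k. \tag{3.3}$$
Here we used $2e_kd_k\le d_k^2/2+2e_k^2$ and $|\xi_k|\le2$. Each of the next three bounds fails with probability at most $e^{-t}$.

First, given the past and $x_{l+k}$, the variable $\xi_k$ is centered and lies in an interval of length $2$. Hoeffding's lemma and the maximal inequality for supermartingales give, for all $k\le l$ at once,
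$$\sum_{i\le k}\frac{2\xi_id_i}{1+q_i}\le\frac16\sum_{i\le k}d_i^2+12t.$$

Second, $e_k^2\le2+2\tau\|\theta\|_K^2$. By Lemma 1.2,
$$\sum e_k^2\le2l\|g-f_\rho\|_\nu^2+2t+\|\theta\|_K^2\le Cl\Delta.$$

Third, let $\Sigma':=\int\psi\otimes\psi\,d\nu$. Since $B_l\succeq l\lambda I$, the $j$th eigenvalue of $l\Sigma'$ is at most $\lambda_j/\lambda$. By (1.4) and Lemma 1.2,
$$\frac12\sum q_k\le\ln\det S_l\le\Gamma+\sum\langle(I+l\Sigma')^{-1}\psi_k,\psi_k\rangle\le3\Gamma+1.$$

We sum (3.3) and use $V_0=\|\theta\|_K^2$. For a nonrandom $V=Cl\Delta$ we obtain
$$V_k+\frac16\sum_{i\le k}d_i^2\le V,\qquad k\le l. \tag{3.4}$$
On this event $\langle\theta_k-\theta,\psi(x)\rangle^2\le\tau V$ for every $k$ and every $x$.

Apply the second inequality of Lemma 1.2 to $\min(d_k^2,\tau V)$. On the event (3.4) the truncation does not change the conditional means. Thus, outside one more event of probability $e^{-t}$,
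$$\sum_{k=0}^{l-1}\|\langle\theta_k-\theta,\psi(\cdot)\rangle\|_\nu^2\le12V+2\tau Vt=13V.$$
By convexity, $\|f_{\mathbf z}-g\|_\nu^2\le13V/l\le C\Delta$. $\square$

**Theorem 3.2.** *Let $0<r<1/2$, $a\ge1$ and $p=\min\{1/r,\,2+1/(ar)\}$. For $C\eta_m\le\eta\le1$,*
$$\mathbf{AC}^{\rm lin}_m(\eta)\le7\exp(-cm\eta^p).$$
*Under (A) or (B), for $m\ge m_0$,*
$$\mathbf{AC}^{\rm lin}_m(\eta)\ge\tfrac14\exp(-Cm\eta^p).$$

*Proof.* The lower bound is Theorem 2.1 with $\kappa=1$ and $\eta'=\eta$, since then $n_*=\eta^{2-p}$.

For the upper bound take $\lambda:=(c_2\eta)^{1/r}$ and $t:=c_3m\eta^p$, choosing first $c_2$ and then $c_3$ small. If $t<1$ there is nothing to prove. By Lemma 1.1, $A(\lambda)\le c_2^2\eta^2$ and $\Gamma(\lambda)+1\le C(c_2)\eta^{-1/s}$.

If $p=2+1/s$, the first bound of Theorem 3.1 is less than $\eta^2$. If $p=1/r$, then $l\lambda\ge2t$ and we use the second bound. It is less than $\eta^2$ when $\eta/\eta_m$ is large, because $\eta^{-1/s}/m=\eta^2(\eta_m/\eta)^{2+1/s}$. $\square$

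For $2r+1/a>1$ the optimal exponent is already attained by the estimator of [SZ],
$$f_{\lambda,\mathbf z}:=\arg\min_{f\in H_K}\Big(\frac1m\sum(y_i-f(x_i))^2+\lambda\|f\|_K^2\Big).$$
The proof is the standard integral operator argument. It also covers $r\ge1/2$.

**Proposition 3.3.** *Let $0<r\le1$, $2r+1/a>1$ and $p:=\max\{2,1/r\}$. Let $C\eta_m\le\eta\le1$ and $\lambda:=(\eta/2)^{1/r}$. Then for every kernel and every $\rho\in\mathcal M^{r,a}(K)$,*
$$\rho^m\{\|f_{\lambda,\mathbf z}-f_\rho\|_\nu\ge\eta\}\le C\exp(-cm\eta^p).$$

*Proof.* Let $\hat\Sigma:=m^{-1}\sum K_{x_i}\otimes K_{x_i}$. By the operator Bernstein inequality [M], the relation $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$ fails with probability at most $C\lambda^{-1}e^{-cm\lambda}$. We have
$$m\lambda=(\eta/(2\eta_m))^{1/r}\,m^{1-a/(1+2s)},$$
and the last exponent is positive. So the factor $\lambda^{-1}$ can be absorbed in the constants.

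Put $\zeta:=(y-f_\lambda(x))(\Sigma+\lambda)^{-1/2}K_x$, and let $\bar\zeta$ be its sample mean. Since $\mathbf E(y-f_\lambda(x))K_x=\lambda f_\lambda$,
$$f_{\lambda,\mathbf z}-f_\lambda=(\hat\Sigma+\lambda)^{-1}(\Sigma+\lambda)^{1/2}(\bar\zeta-\mathbf E\zeta).$$
Thus $\|f_{\lambda,\mathbf z}-f_\lambda\|_\nu\le2\|\bar\zeta-\mathbf E\zeta\|_K$ when the relation holds.

By Lemma 1.1, $|y-f_\lambda(x)|\le B$ with $B^2=C\eta^{2-p}$. Hence
$$\|\zeta\|_K\le B\lambda^{-1/2},\qquad \mathbf E\langle\zeta,h\rangle^2\le B^2\|h\|_K^2,\qquad \mathbf E\|\zeta\|_K^2\le\Gamma(\lambda)+\lambda^{2r-1}.$$
Talagrand's inequality in the form of [B] gives, with probability at least $1-e^{-t}$,
$$\|\bar\zeta-\mathbf E\zeta\|_K\le C\Big(\sqrt{\frac{\Gamma(\lambda)+\lambda^{2r-1}}m}+B\sqrt{\frac tm}+\frac{Bt}{m\sqrt\lambda}\Big).$$
For $t=cm\eta^p\le m\lambda$, with $c$ small and $\eta/\eta_m$ large, this is less than $\eta/4$. Finally, $\|f_\lambda-f_\rho\|_\nu\le\eta/2$. $\square$

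## 4. Estimators with optimal confidence

We first keep linearity and let the estimator depend on the marginal measure.

**Theorem 4.1.** *Let $0<r\le1$, and let $K$ and $\nu$ satisfying (1.1) be given. There is a linear estimator such that for all $\rho\in\mathcal M^{r,a}(K)$ with marginal $\nu$ and all $\eta\ge C\eta_m$,*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|_\nu\ge\eta\}\le2\exp(-cm\eta^2). \tag{4.1}$$

*Proof.* Let $n:=\lceil m\eta_m^2\rceil$, or the number of positive eigenvalues if that is smaller. Put $\Phi:=(\phi_1,\dots,\phi_n)$, $\Phi_i:=\Phi(x_i)$ and $\theta:=\mathbf E\,y\Phi(x)$. By Lemma 1.1, $\|f_\rho-\langle\theta,\Phi\rangle\|_\nu\le C\eta_m$.

Let $w\in[0,1]^m$ maximize $\sum w_i$ subject to
$$\sum w_i\,\Phi_i\otimes\Phi_i\preceq20mI. \tag{4.2}$$
Among the maximizers we take the one of least Euclidean norm. The weights depend only on the inputs, so
$$f_{\mathbf z}:=\langle\hat\theta,\Phi\rangle,\qquad \hat\theta:=\frac1m\sum w_iy_i\Phi_i,$$
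is a linear estimator.

We use Lemma 1.3 twice, with $\Pi=N(0,I/m)$ and $\Pi_v=N(v,I/m)$ in $\mathbb R^n$. Here $\mathrm{KL}(\Pi_v\|\Pi)=m|v|^2/2$ and $m\int|g|^2d\Pi_v=m|v|^2+n$.

First take $F=\min(1,\langle g,\Phi(x)\rangle^2)$. Then $\ln\mathbf Ee^F\le2|g|^2$. By symmetry, $\min(1,\langle v,\Phi\rangle^2)\le2\int F\,d\Pi_v$. So, with probability at least $1-e^{-t}$,
$$\sum\min(1,\langle v,\Phi_i\rangle^2)\le5m|v|^2+4n+2t\quad\text{for all }v.$$
Average this over $v\sim N(0,Z)$. A standard normal variable exceeds $1$ in modulus with probability greater than $1/4$. Hence
$$\sum\min(1,\langle Z\Phi_i,\Phi_i\rangle)\le20m\operatorname{tr}Z+16n+8t\quad\text{for all }Z\succeq0.$$
The constraint (4.2) is strictly feasible, and Lagrange duality gives
$$\sum(1-w_i)=\sup_{Z\succeq0}\Big(\sum\min(1,\langle Z\Phi_i,\Phi_i\rangle)-20m\operatorname{tr}Z\Big)\le16n+8t. \tag{4.3}$$

Next let $\chi(u):=\max(-1,\min(1,u))$ and take $F=\chi(y\langle g,\Phi(x)\rangle)$. Since $|\chi(u)-u|\le u^2$, we have
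$$\ln\mathbf Ee^F\le\langle\theta,g\rangle+2|g|^2,\qquad w_iu\le\chi(u)+(1-w_i)+w_iu^2.$$
Substitute $u=y_i\langle g,\Phi_i\rangle$, sum over $i$ and integrate against $\Pi_v$. Lemma 1.3, (4.2) and (4.3) give, with total probability at least $1-2e^{-t}$,
$$m\langle\hat\theta-\theta,v\rangle\le23m|v|^2+38n+9t\quad\text{for all }v.$$
The choice $v=(\hat\theta-\theta)/46$ yields $|\hat\theta-\theta|^2\le C(n+t)/m$. It remains to take $t=cm\eta^2$. $\square$

We now keep universality and drop linearity. The usual exponential weighting ([C], [Z2]) suffices.

**Theorem 4.2.** *Let $0<r\le1/2$. For every kernel there is an estimator satisfying (4.1) for all $\rho\in\mathcal M^{r,a}(K)$ and all $\eta\ge C\eta_m$.*

*Proof.* Put $\lambda:=\eta_m^{1/r}$. Let $\{e_j\}$ be an orthonormal basis of $H_K$, and let $\Pi$ be the law of a sequence $\omega$ of independent standard normal variables. Define $g(x):=(m\lambda)^{-1/2}\sum\omega_je_j(x)$, with the value $0$ where the series diverges. For each $\nu$ this is a Gaussian element of $L_2(\nu)$ with covariance $L_{K,\nu}/(m\lambda)$. Set
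$$d\hat\Pi\propto\exp\Big(-\frac1{32}\sum(\chi(g(x_i))-y_i)^2\Big)d\Pi,\qquad f_{\mathbf z}:=\int\chi(g)\,d\hat\Pi.$$

Let $\ell:=(\chi(g(x))-y)^2-(f_\rho(x)-y)^2$ and $D(g):=\mathbf E\ell=\|\chi(g)-f_\rho\|_\nu^2$. Then $|\ell|\le4$ and $\mathbf E\ell^2\le16D(g)$, so
$$\ln\mathbf Ee^{\pm\ell/32}\le(\pm1+\tfrac12)D(g)/32.$$
The measure $\hat\Pi$ minimizes $\frac1{32}\int\sum_i\ell(g,z_i)\,d\Pi'+\mathrm{KL}(\Pi'\|\Pi)$. We apply Lemma 1.3 with both signs. With probability at least $1-2e^{-t}$,
$$\frac m{64}\int D\,d\hat\Pi\le2\inf_{\Pi'}\Big(\frac m2\int\|g-f_\rho\|_\nu^2d\Pi'+\mathrm{KL}(\Pi'\|\Pi)\Big)+2t.$$

The infimum equals $-\ln\int\exp(-\frac m2\|g-f_\rho\|_\nu^2)\,d\Pi$. Computing this Gaussian integral in the basis $\{\phi_j\}$ gives $(mA(\lambda)+\Gamma(\lambda))/2$. By convexity and Lemma 1.1, $\|f_{\mathbf z}-f_\rho\|_\nu^2\le C(\eta_m^2+t/m)$. Take $t=cm\eta^2$. $\square$

## 5. Discussion

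We begin with the case $a=1$ considered in [T]. For $r\in[1/2,1]$ the estimator $f_{\lambda,\mathbf z}$ has the optimal exponent $m\eta^2$, so the weaker bound in [SZ] comes from the analysis. For $r<1/2$ the loss is real, and it is not specific to $f_{\lambda,\mathbf z}$. That estimator has the exponent $m\eta^{1/r}$, and by Theorem 3.2 no universal linear estimator does better.

It is stressed in [T] that $f_{\lambda,\mathbf z}$ depends on the target accuracy. For $r<1/2$ this dependence cannot be removed within the linear class. Suppose that, for an $(m,1)$-rich kernel, a linear estimator has error less than $R\eta_m$ with probability greater than $3/4$ on the whole class. By Theorem 2.1, its exponent at an accuracy $\eta'$ is at most of order $m\eta'^2\eta_m^{p-2}$. This is much smaller than $m\eta'^p$ when $\eta'/\eta_m\to\infty$. The estimators of Section 4 do not depend on $\eta$.

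It is also observed in [T] that the bound of [SZ] on the error probability does not tend to zero at the critical accuracy. Corollary 2.2 shows that for $2r+1/a<1$ all universal linear estimators share this defect.

The line $2r+1/a=1$ is known from upper bounds. Without an additional embedding assumption, Fischer and Steinwart [FS] obtain for $f_{\lambda,\mathbf z}$ the rate $\eta_m$ above this line, and the rate $m^{-r}$, up to a logarithm, on and below it. Theorem 3.2 shows that the line is intrinsic to the whole class (1.2). Below it, the estimator (3.1) has error $C(t/m)^{s/(1+2s)}$ with probability at least $1-7e^{-t}$.

The classical lower bounds for linear estimators, such as those of Donoho and Johnstone [DJ], concern the expected error on classes far from ellipsoids. On ellipsoids in the Gaussian sequence model, linear estimators are asymptotically optimal in expectation [P]. In our setting with $a=1$ and $r\le1/2$, the rate $\eta_m$ in expectation follows from [Z1]. The loss in (1.3) is therefore not visible in the expected error.

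The closest earlier result known to us is due to Mourtada, Vaškevičius and Zhivotovskiy [MVZ]. They show that two particular estimators, truncated least squares and that of Forster and Warmuth [FW], are optimal in expectation but have large excess risk with constant probability. Their effect depends on the excess risk taking negative values in a misspecified model. Theorem 2.1 concerns all linear estimators and the distance to $f_\rho$ itself.

Several ingredients are borrowed.

- The comparison of rank and trace is familiar from the study of perturbed identity matrices [A].
- The first stage of (3.1) combines the selection rule of [CGO] with weights of the type used in [HZZG].
- The second stage is averaged online ridge regression. See [AW], and [HZC] for high-probability bounds obtained by averaging.
- The weights (4.2), and their analysis by duality and Gaussian averaging, come from robust mean estimation ([DL], [DKP]; see also [CG]). In Theorem 4.1 the weights are chosen from the inputs alone. The estimator for known covariance in [MVZ] is nonlinear in the outputs.

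The proof of Theorem 2.1 also applies when the weights in (1.2) depend on independent randomness and on $N$ further unlabeled inputs. The bound on $|T_3|$ holds for each value of these, and only $(1-\varepsilon)^m$ changes, to $(1-\varepsilon)^{m+N}$. Thus, under (A) or (B), a linear estimator needs at least of the order of $m\eta^{2-p}$ unlabeled inputs to recover the exponent $m\eta^2$.

Two limitations remain. Relation (1.3) concerns the worst kernel, and a particular kernel may carry no loss. Also, for $ar\ge1/2$ our bounds match only when $\eta\asymp\eta_m$. We do not know the order of $-\ln\mathbf{AC}^{\rm lin}_m(\eta)$ for $r<1/2\le ar$ when $\eta/\eta_m\to\infty$.
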